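# On the Minimum Width and Limiting Precision of Weight-Quantized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang recently stated that Transformers with ternary weights are universal approximators at width $H+M+\mathcal O(\|x\|_\infty)$, and argued that 1.58 bits is the limiting precision. That statement needs a correction, because integer weights send integer inputs to integer outputs. We show that this is the only obstruction for stacked ternary blocks. For every continuous map from a compact subset of $\mathbb R^N$ to $\mathbb R^M$, we find the exact best uniform error and attain it at width at most $N+M$, whatever the input range. We then show that the 1-bit format $\{-1,+1\}$ is universal off a finite set at width $N+M+\mathcal O(1)$. For quantized multi-layer perceptrons on small and on large cubes, we determine the minimum width exactly in $L^p$ and to within one neuron in the uniform norm, in all dimensions.

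## 1. Introduction

Weight quantization replaces the parameters of Large Language Models (LLMs) by a few small integers. It saves memory and arithmetic, so it matters how much expressive power is lost.

One measure of this loss is the width needed for universal approximation. Theorem 1 of Zhang [1] concerns an attention module of output dimension $H$ followed by a Multi-Layer Perceptron (MLP). Its first part states that parameters in the "$n$-bit" format $\{0,\pm1,\dots,\pm(n-1)\}$, $n\ge2$, give density in $\mathcal C(K,\mathbb R^M)$ at width $H+M+\mathcal O(\|x\|_\infty)$. This cannot hold for every $K$. Such a model has an integer output at the origin, so it misses the constant $1/2$ there.

A second measure is the limiting precision. The other part of that theorem gives a function that 1-bit models cannot approximate. From it, [1] infers that both $\{0,1\}$ and $\{-1,+1\}$ lie below the limit. The example above affects every $n$, however, so one unreachable function does not separate the formats.

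We therefore study three questions.

1. What is the best possible error of a quantized model for a given target?
2. How much width does quantization cost, compared with real weights?
3. Is the ternary format the limiting precision?

Let $w_{\mathbb R}$ be the least width at which real-weight ReLU MLPs are dense in $\mathcal C([0,1]^N,\mathbb R^M)$, and put
$$W_*=\min\big\{N+M,\ \ w_{\mathbb R}+1,\ \ \max\{2N+2,M+1\}\big\}.$$
An LLM below is a finite stack of the blocks of [1].

**Theorem 1 (Universal Approximation).** *Let $K\subset\mathbb R^N$ be compact.*

*i) Let $n\ge2$ and $f\in\mathcal C(K,\mathbb R^M)$. The uniform distance from $f$ to the $n$-bit LLMs of width at most $W_*\le N+M$, with one head and key and value dimension 1, equals*
$$\rho_{\rm llm}(f)=\max_{x\in K\cap\mathbb Z^N}\ \max_{j}\ \operatorname{dist}(f_j(x),\mathbb Z),$$
*where an empty maximum is 0. Larger architectures do no better. In particular, density holds if and only if $K\cap\mathbb Z^N=\emptyset$.*

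*ii) Let every weight and bias be $-1$ or $+1$. There is a finite set $Z\subset K$ such that these LLMs uniformly approximate every $f\in\mathcal C(K,\mathbb R^M)$ vanishing on $Z$. One head, key dimension at most 24, value dimension at most $N+M+6$, and width $\max\{N+M+8,C_0\}$ suffice, where $C_0$ is an absolute constant.*

*Both classes are dense in $L^p(K,\mathbb R^M)$ for $1\le p<\infty$.*

Part i) answers the first question and removes the input range from the width. Since $\rho_{\rm llm}(2^kf)\le1/2$, a single output scale $2^{-k}$ restores uniform density on every $K$. Part ii) answers the third question negatively, without using a zero weight. The format $\{0,1\}$ does collapse, since it maps nonnegative inputs to nonnegative outputs.

MLPs alone face a stronger obstruction. Write $\Lambda(x)=\mathbb Z+\mathbb Zx_1+\dots+\mathbb Zx_N$ and
$$\rho_{\rm mlp}(f)=\sup_{x\in K}\max_j\operatorname{dist}(f_j(x),\Lambda(x)).$$
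No integer-weight MLP has uniform error below this *floor*.

**Theorem 2 (Minimum Width).** *Let $n\ge2$ and $K=[-D,D]^N$. Suppose either $0<D\le n-1$, and put $N_*=N$, or $D\ge2N(n-1)$, and put $N_*=2N$.*

*i) For $1\le p<\infty$, the least width at which $n$-bit MLPs are dense in $L^p(K,\mathbb R^M)$ is exactly $\max\{N_*,M+1\}$.*

*ii) The least width $w_\infty$ at which their uniform distance to every continuous $f$ equals $\rho_{\rm mlp}(f)$ satisfies*
$$\max\{N_*,M+1,w_{\mathbb R}\}\le w_\infty\le\max\{N_*,W_*\}.$$

Theorem 2 answers the second question. The two bounds in ii) differ by at most one. On $[-1,1]^N$, ternary weights thus cost at most one neuron, and $w_\infty=\max\{N,M\}+1$ if $M=1$, $N=1$, or $M\ge2N+1$. On large cubes, $w_\infty=\max\{2N,M+1\}$ if $M\le N$ or $M\ge2N+1$. Table 1 compares these results with earlier ones.

**Table 1.** Widths for universal approximation.

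| Studies | Models | Weights | Approximation | Width |
|---|---|---|---|---|
| Hanin and Sellke [2] | ReLU MLP | real | uniform | between $N+1$ and $N+M$ |
| Hwang [3] | Leaky-ReLU MLP | real | uniform | $\le\max\{2N+1,M\}$ |
| Kim et al. [4] | ReLU MLP | real | $L^p$ | $=\max\{N,M,2\}$ |
| Güntürk and Li [5] | ReLU MLP | $0,\pm\frac12$ | off the boundary | grows with accuracy |
| Zhang [1] | LLM | $n$-bit | uniform (claimed) | $H+M+\mathcal O(\lVert x\rVert_\infty)$ |
| Theorem 1 i) | LLM | $n$-bit | exact floor | $\le W_*\le N+M$ |
| Theorem 1 ii) | LLM | $\pm1$ | off a finite set | $N+M+\mathcal O(1)$ |
| Theorem 2 i) | ReLU MLP | $n$-bit | $L^p$ | $=\max\{N_*,M+1\}$ |
| Theorem 2 ii) | ReLU MLP | $n$-bit | exact floor | optimal within 1 |

Section 2 fixes the model and reviews earlier work. Section 3 outlines the arguments, Section 4 proves the theorems from five lemmas, and Section 5 concludes. The longer proofs are in the appendices.

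## 2. Preliminaries

### 2.1 Notations

Let $\sigma(t)=\max\{t,0\}$, and let $e_i$ be the $i$-th unit vector. Uniform errors use the maximum norm on $\mathbb R^M$, and $L^p$ refers to Lebesgue measure. A map is *PL* if it is continuous with finitely many affine pieces on each bounded set.

For $u\in\mathbb R^d$, let $\operatorname{den}u$ be the least positive integer $q$ with $qu\in\mathbb Z^d$, or $\infty$ if there is none. The group $\Lambda(u)$ equals $q^{-1}\mathbb Z$ in the first case and is dense in $\mathbb R$ in the second. We write $d_T(u)=\min\{\operatorname{den}u,T+1\}$, and $u_{-i}$ for $u$ without its $i$-th coordinate.

For a positive integer $T$, let
$$\zeta_T(t)=\min_{1\le m\le T}\operatorname{dist}(mt,\mathbb Z).$$
This function is PL, and its pieces have integer coefficients and nonzero slopes. It vanishes exactly where $\operatorname{den}t\le T$. Dirichlet's approximation theorem gives $\zeta_T\le1/T$.

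### 2.2 Weight Quantization of Transformer

Following [1], a single-head block is the map $x\mapsto z\mapsto y$ given by
$$z=\mathbf W_{\rm x}x+\mathbf W_{\rm o}(\mathbf W_{\rm v}x+b_{\rm v})\,\sigma\big[(\mathbf W_{\rm k}x+b_{\rm k})^\top(\mathbf W_{\rm q}x+b_{\rm q})\big]+b_{\rm o},$$
$$h^{(0)}=z,\qquad h^{(l)}=\sigma(\mathbf W^{(l)}h^{(l-1)}+b^{(l)}),\qquad y=\mathbf W_{\rm z}z+h^{(L)}.$$
We call $\mathbf W_{\rm z}z$ the *skip* and $h^{(L)}$ the *branch*. The width of an LLM is the largest dimension of any $z$ or $h^{(l)}$ in it.

Stacking is necessary. A single integer-weight block maps a point of denominator $q$ into $q^{-3}\mathbb Z^M$, so single blocks are not dense on any $K$ containing a rational point.

A stand-alone *MLP* has the usual form: one or more hidden layers and an affine read-out, with no skip. Its width is the size of its largest hidden layer. The format restricts all weights and biases, including those of the first and last layers. Depth is unrestricted, and arithmetic is exact.

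### 2.3 Related Works

For real weights we use two published results. Hanin and Sellke [2] proved $N+1\le w_{\mathbb R}\le N+M$. Hwang [3] proved that Leaky-ReLU MLPs of width $\max\{2N+1,M\}$ are dense in $\mathcal C(K,\mathbb R^M)$ for every compact $K$. We also borrow max-min strings and their clamping step from [2], registers from Kidger and Lyons [6], single-coordinate maps from [3], and the encoder-decoder scheme from [4, 7]. The threshold $2N$ is familiar from injectivity of ReLU layers [8].

For quantized weights, Ding et al. [9], Güntürk and Li [5], and Ou et al. [10] bound network size in terms of accuracy. They do not determine minimum widths. The one-bit networks of [5], which include quadratic networks with weights $\pm1$, restrict only the nonzero parameters.

The arithmetic obstructions have classical roots. Integrality at integer points governs approximation by integer polynomials [11]. Integer-weight ReLU networks compute the PL functions with integer coefficients [12]. The uniform closure of those functions is described by the denominator conditions of Goodearl and Handelman [13] and Abbadini, Marra and Spada [14]. The closure of MLPs at unlimited width is therefore not new. What we add for MLPs is the width.

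## 3. Proof Sketches

We view a narrow network as a *program* on registers $u_1,\dots,u_w$, that is, a finite sequence of the instructions
$$u_i\leftarrow u_i\pm1,\qquad u_i\leftarrow u_i\pm u_k\ \ (k\ne i),\qquad u_i\leftarrow cu_i\ \ (c\in\{-1,0,2\}),\qquad u_i\leftarrow\sigma(u_i).$$
Unless stated otherwise, it starts from $(x,0,\dots,0)$ and outputs $M$ designated registers.

A *string* is an affine function with integer coefficients, or the maximum or minimum of a string and such an affine function. Since $\max\{y,\ell\}=\ell+\sigma(y-\ell)$, a program evaluates a string in one extra register and leaves the others unchanged.

The first step shows that strings already attain the floor. An integer affine function cannot have a prescribed slope, but it can be close to a very large multiple of a prescribed affine function. This is enough to extend an approximation across an extreme point.

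The second step imitates a real network at a large scale $\lambda$, where rounding is harmless. The difficulty is dividing by $\lambda$ afterwards, since a state that reaches an integer point can never leave the integers. An $N$-dimensional image in at least $N+1$ dimensions has room to avoid this, and we preserve all small denominators throughout.

Finally, attention supplies squaring, which turns a fraction into an arbitrarily small number. This removes the obstruction at non-integer points. With weights $\pm1$, each of our blocks multiplies the state by 4, and the doubly exponential decay from squaring offsets that growth.

## 4. Main Results

### 4.1 Approximation Floor of MLPs

Put $N_K=N$ if $K\subset[1-n,\infty)^N$, and $N_K=2N$ otherwise.

**Theorem 3.** *Let $n\ge2$, let $K$ be compact, and let $f\in\mathcal C(K,\mathbb R^M)$. For every $W\ge\max\{N_K,W_*\}$, the uniform distance from $f$ to the $n$-bit MLPs of width at most $W$ is $\rho_{\rm mlp}(f)$.*

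Theorem 3 shows that neither more bits nor more width lowers the floor. It rests on three lemmas, proved in Appendices A to C.

**Lemma 1.** *A program with $w\ge\max\{N,M+1\}$ registers is computed exactly on $K$ by an $n$-bit MLP of width $\max\{N_K,w\}$.*

**Lemma 2.** *Let $S\subset\mathbb R^d$ be compact. Let $\alpha,\beta:S\to\mathbb R$ be upper and lower semicontinuous, respectively. If $(\alpha(u),\beta(u))$ meets $\Lambda(u)$ for every $u\in S$, then some string $g$ satisfies $\alpha<g<\beta$ on $S$.*

Shrinking the interval at finitely many points preserves semicontinuity. At such points we may thus force $g(u)$ arbitrarily close to any chosen element of $\Lambda(u)\cap(\alpha(u),\beta(u))$. At rational points we may force equality.

**Lemma 3.** *Let $F$ be a real-weight MLP with arbitrary continuous activations and width at most $w$, where $w\ge\max\{N+1,M\}$. Let $s:\mathbb R^N\to\mathbb R$ be PL, and put*
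$$\rho=\sup_{x\in K}\max_j\operatorname{dist}\big(F_j(x),\Lambda(x,s(x))\big).$$
*For every $\epsilon>0$, some program with $w+1$ registers, started from $(x,s(x),0,\dots,0)$, approximates $F$ on $K$ within $\rho+\epsilon$.*

*Proof of Theorem 3.* Since $\sigma(t)\in\{0,t\}$, every neuron takes its value in $\Lambda(x)$. This gives the lower bound.

Lemma 2, with bounds $f_j\pm(\rho_{\rm mlp}(f)+\epsilon)$, gives one string per output and hence a program with $N+M$ registers. Alternatively, approximate $f$ by a real network of width $w_{\mathbb R}$ or $\max\{2N+1,M\}$, and apply Lemma 3 with $s=0$. Here $w_{\mathbb R}\ge N+1$ by [2], and $w_{\mathbb R}\ge M$ because a narrower network has its image in a hyperplane. The floor is 1-Lipschitz in $f$, so these programs also come arbitrarily close to it. Lemma 1 finishes the proof. ∎

### 4.2 Minimum Width

The next lemma gives the upper bound in $L^p$. It is proved in Appendix D.

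**Lemma 4.** *Programs with $\max\{N,M+1\}$ registers are dense in $L^p(K,\mathbb R^M)$ for $1\le p<\infty$.*

*Proof of Theorem 2.* The upper bounds follow from Lemmas 1 and 4 and Theorem 3. The first two lower bounds below use integer linear targets. These have floor zero, so the bounds apply to both parts.

*Width $M+1$ is necessary.* With at most $M$ neurons in the last hidden layer, the outputs lie in a translate of a cone with at most $M$ generators. Such a set lies in a closed half-space. There are finitely many read-outs, so finitely many half-spaces cover all cases. Choose $v\in\mathbb Z^M$ orthogonal to none of their normals. For a large integer $C$, the target $Cx_1v$ leaves each half-space on a nonempty open subset of $K$. It therefore has positive distance from the class.

*Width $N_*$ is necessary.* We claim that a first layer with fewer than $N_*$ neurons is constant along some direction on some ball in $K$. This is clear for $N_*=N$.

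For $N_*=2N$, draw $x$ uniformly from $K$. Each nonzero weight row $a$ satisfies $|a^\top x|\le n-1$ with probability at most $(n-1)/D\le1/(2N)$. Hence some interior point has $|a^\top x|>n-1$ for all nonzero rows. At $x$ or at $-x$, at most $N-1$ of these products are positive, and all other neurons are locally constant. A direction orthogonal to the rows with positive product proves the claim.

There are finitely many first layers. Choose an integer linear target that varies along all the resulting directions. Functions constant along a given direction on a given ball form a closed subspace of $L^p$, so this target has positive distance from the class.

*Width $w_{\mathbb R}$ is necessary in ii).* If the floor is attained, approximate $\lambda f$ within 1 and divide the read-out by $\lambda$. As $\lambda\to\infty$, real networks of the same width converge to $f$. ∎

### 4.3 Universal Approximation of $n$-Bit LLMs

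*Proof of Theorem 1 i).* Blocks of any size map integer vectors to integer vectors, which gives the lower bound.

For the upper bound, ternary blocks whose width is the number of registers can perform three kinds of operation.

- *Any instruction.* Affine instructions use $\mathbf W_{\rm x}$ and $b_{\rm o}$, as do padding and selecting coordinates. For $u_i\leftarrow\sigma(u_i)$, remove $u_i$ from the skip and put $\sigma(u_i)$ in the branch.
- *Squaring $u_i$.* Remove $u_i$ from $\mathbf W_{\rm x}$, and take key and query $u_i$, value 1, and $\mathbf W_{\rm o}=e_i$.
- *Adding a string $g(x)$ to a further register.* Temporarily translate $x$ by an integer vector to make it nonnegative. By the proof of Lemma 1, a branch with $N+1$ neurons computes $g(x)+c$ for an integer $c$. Its last layer places this in the desired coordinate. Then subtract $c$.

Fix $j$, $\epsilon>0$ and an integer $Q>1/\epsilon$. The set $E=\{p\in K:1<\operatorname{den}p\le Q\}$ is finite. Choose $k$ so that $\delta_p=(\operatorname{den}p)^{-2^k}\le\epsilon$ on $E$. Then choose integers $m_p$ with
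$$|2m_p\delta_p+\delta_p^2-f_j(p)|\le\epsilon .$$
Lemma 2 gives strings with $g_1(p)=1/\operatorname{den}p$ and $g_2(p)=m_p$ on $E$. In one register, compute
$$y=\big(g_1^{2^k}+g_2\big)^2 .$$
On $E$, the difference $f_j-y$ is within $\epsilon$ of the integer $-m_p^2$. At integer points, $y$ is an integer. At all other points, every real number is within $\epsilon$ of $\Lambda(x)$. Hence $\rho_{\rm mlp}(f_j-y)\le\rho_{\rm llm}(f)+\epsilon$, and adding one more string approximates $f_j$ within $\rho_{\rm llm}(f)+2\epsilon$. Doing this for each $j$ uses width $N+M$.

For the other two terms of $W_*$, let $s(x)=\sqrt2\sum_i\operatorname{dist}(x_i,\mathbb Z)$. Since $\rho_{\rm llm}(s)=0$, the construction above approximates $x\mapsto(x,s(x))$ at width $N+1$. The group $\Lambda(x,s(x))$ is $\mathbb Z$ at integer points and is dense elsewhere. So $\rho=\rho_{\rm llm}(F)$ in Lemma 3. Programs are continuous, and we conclude as for Theorem 3. ∎

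### 4.4 Universal Approximation of 1-Bit LLMs

Without a zero weight, a neuron cannot ignore an input. We restore this ability by storing the sum $\Sigma u$ of the registers. Encode $u\in\mathbb R^w$ as $(u,\Sigma u,1)$.

**Lemma 5.** *Single-head blocks with parameters $\pm1$ perform the following maps on encoded states.*

- **(B1)** $u\mapsto4(u\pm u_ke_i)$, *where $k=i$ is allowed, and* $u\mapsto4(u\pm e_i)$.
- **(B2)** $u\mapsto4Pu\pm32\,\sigma\big(\sum_rk_rq_r\big)P'u$. *Here $P,P'$ are diagonal $0/1$ matrices, and each $k_r$ and $q_r$ has the form $\beta u_i+\beta'$ with $\beta,\beta'\in\{0,\pm1\}$.*
- **(B3)** $u\mapsto16u+16\,\psi(4u_j,4u_k)e_i$. *Here $\psi$ is an integer combination of ReLUs of integer affine functions, and we require $u_j,u_k,\psi(4u_j,4u_k)\ge0$. For $\psi(a,b)=\sigma(a)$ no sign condition is needed.*
- **(B4)** $u\mapsto16u+2^me_i$, *for any integer $m\ge3$.*

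*(B1) and (B2) take one block, and the others take two. The value dimension is at most $w+1$. The key dimension is the number of products in (B2), and 1 otherwise. The width is at most $w+3$, except for two branch layers in (B3) whose sizes depend only on $\psi$.*

Appendix E proves Lemma 5. Appendix F uses it to prove Theorem 1 ii). There we build a small function with finitely many zeros, drive it to a constant off those zeros, and use that constant to cancel the accumulated powers of two.

**Remarks.** Continuous functions vanishing on a given finite set are dense in $L^p$. The last sentence of Theorem 1 therefore follows from its two parts.

## 5. Conclusions and Prospects

We obtained three results. (1) Ternary LLMs attain their exact error floor at width at most $N+M$ on every compact domain. (2) For quantized MLPs on small and large cubes, the minimum width is determined exactly in $L^p$ and to within one neuron uniformly. (3) Signed 1-bit LLMs are universal off a finite set at width $N+M+\mathcal O(1)$.

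Several questions remain. We give no depth bounds, and we do not claim that the LLM widths are minimal. The MLP width on intermediate cubes is open, as is the last neuron in the remaining cases of Theorem 2 ii). For 1-bit models, our constant $C_0$ is large and the smallest exceptional set is unknown.

## Appendix A. Full Proof of Lemma 1

A hidden layer stores $u+c$, where the *offset* $c$ is a nonnegative integer vector making $u+c$ nonnegative for all inputs in $K$. Identity weights with biases 0 or 1 raise the offsets at will. With large offsets, a bias performs $u_i\leftarrow u_i\pm1$. Applying $t\mapsto\sigma(t-1)$ exactly $c_i$ times turns $u_i+c_i$ into $\sigma(u_i)$.

Suppose $\mathbf W$ is ternary and some positive integer vector $v$ has positive product with every nonzero row of $\mathbf W$. Raise $c$ to a large multiple of $v$. Then $\sigma(\mathbf W(u+c))=\mathbf Wu+\mathbf Wc$. This realizes
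$$u_i\leftarrow0,\qquad u_i\leftarrow u_i\pm u_k,\qquad u_i\leftarrow u_k-u_i,\qquad(u_i,u_k)\leftarrow(u_i+u_k,u_i-u_k).$$
Since $w\ge2$, negation and doubling follow from
$$(a,b)\to(b-a,b)\to(-a,b),\qquad(a,b)\to(a,a-b)\to(2a-b,b)\to(2a,b).$$

If $K\subset[1-n,\infty)^N$, the first layer stores $x$ with offsets $n-1$. Otherwise it stores $\sigma(x)$ and $\sigma(-x)$ in $2N$ neurons. We then raise the former by a large $c$ and subtract the latter, obtaining $x+c$.

For the read-out, clear a non-output register, raise all offsets to a common value, and subtract that neuron from each output neuron. ∎

## Appendix B. Full Proof of Lemma 2

We combine the clamping step of [2] with the minimal-set argument from Ransford's proof of the Stone-Weierstrass theorem [15].

Call a compact $E\subset S$ *bad* if no string satisfies $\alpha<g<\beta$ on $E$. For each string these inequalities define a relatively open set. By compactness, the intersection of a chain of bad sets is bad. If $S$ is bad, Zorn's lemma thus gives a minimal bad set $E$, which is nonempty.

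Let $p\in E$ have the largest Euclidean norm. Then
$$\ell_0(u):=p^\top(p-u)\ge\tfrac12\|u-p\|_2^2\qquad(u\in E).$$
Choose an integer affine function $a$ with $\alpha(p)<a(p)<\beta(p)$. By semicontinuity, there are $\delta,r>0$ such that $\alpha+\delta<a<\beta-\delta$ at all points of $E$ within distance $r$ of $p$.

By simultaneous Dirichlet approximation, there are arbitrarily large integers $m$ for which $m\ell_0$ is within $\delta$ on $E$ of an integer affine function $\ell$. For large such $m$,
$$a+\ell>\alpha\quad\text{and}\quad a-\ell<\beta\qquad\text{on }E.\tag{1}$$
Indeed, within distance $r$ of $p$ we have $\ell\ge-\delta$. Elsewhere $\ell\ge mr^2/2-\delta$, while $\alpha-a$ and $a-\beta$ are bounded above.

Since $|\ell(p)|\le\delta$, both $a+\ell$ and $a-\ell$ lie strictly between $\alpha$ and $\beta$ on a relatively open neighborhood $U\subset E$ of $p$. By minimality, some string $g$ works on $E\setminus U$. Put
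$$g'=\max\{a-\ell,\ \min\{g,a+\ell\}\}.$$
On $U$, this string lies between $a-\ell$ and $\max\{a-\ell,a+\ell\}$. On $E\setminus U$, it satisfies $\alpha<g'<\beta$ by (1). So $E$ is not bad, a contradiction. ∎

## Appendix C. Full Proof of Lemma 3

Let $h^0(x)=(x,s(x),0,\dots,0)\in\mathbb R^w$. Consider the maps $K\to\mathbb R^w$ that programs started from $(h^0,0)$ leave in the first $w$ registers. A *state* is a uniform limit of such maps that is also the restriction of a PL map.

Let $\varphi$ be PL with $\varphi(u)\in\Lambda(u)$ for all $u$. Overwriting one coordinate of a state $h$ by $\varphi(h)$ gives a state. Indeed, Lemma 2 approximates $\varphi$ by strings on a compact neighborhood of $h(K)$, and each string can be evaluated in register $w+1$ and copied back.

**Step 1: general position.** *Given a state $h$, an index $i$, and $T\ge1$, there is a state $\tilde h$ arbitrarily close to $h$ such that*

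- *$\Lambda(\tilde h(x))=\Lambda(h(x))$ for all $x$;*
- *$\tilde h(x)=h(x)$ whenever $\operatorname{den}h(x)\le T$;*
- *the set $E=\{u\in\tilde h(K):\operatorname{den}u_{-i}\le T\}$ is finite.*

Take $T'\ge T$ large. Let $\Phi$ add $\zeta_{T'}(a_ku_i)$ to $u_k$ for each $k\ne i$, where the $a_k$ are positive integers. Then $\tilde h=\Phi\circ h$ is a state within $1/T'$ of $h$, and it has the first two properties.

Since $N<w$, the set $h(K)$ lies in finitely many hyperplanes. The preimage under $\Phi$ of a line parallel to $e_i$ is a polygonal curve. Its directions are $e_i-\sum_{k\ne i}m_ka_ke_k$, with integers $1\le|m_k|\le T'$.

For each hyperplane normal $\nu$ and each choice of the $m_k$, the expression $\nu_i-\sum_{k\ne i}\nu_km_ka_k$ is a nonzero polynomial in $a$. Choose $a$ outside the zero sets of these finitely many polynomials. Each curve then meets the bounded set $h(K)$ in finitely many points. Only finitely many lines with $\operatorname{den}u_{-i}\le T$ meet $\tilde h(K)$, so $E$ is finite.

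**Step 2: coarse overwriting.** *Given also a continuous $\varphi:\mathbb R^w\to\mathbb R$ and $\eta>0$, there is a state $h'$ with*
$$|h'_i-\varphi(h)|\le2,\qquad|h'_k-h_k|\le\eta\ \ (k\ne i),\qquad d_T(h')=d_T(h),$$
*and with $\operatorname{den}h'_i=\operatorname{den}h'$ wherever $\operatorname{den}h'\le T$.*

Apply Step 1 with perturbation at most $\eta$ and with $|\varphi(\tilde h)-\varphi(h)|\le1$. For $u\in E$, choose $t_u\in\Lambda(u)$ with $\operatorname{den}t_u=\operatorname{den}u$ and $|t_u-\varphi(u)|<1$. An integer translate of $1/\operatorname{den}u$, or of an irrational coordinate of $u$, will do.

Numbers of denominator at most $T$ form a closed set. So Lemma 2 gives a string with $|g-\varphi|<1$ on $\tilde h(K)$ and $d_T(g(u))=d_T(u)$ on $E$. Overwrite coordinate $i$ by $g$, and call the new point $u'$.

We have $\operatorname{den}g(u)\le\operatorname{den}u'\le\operatorname{den}u$, which proves the claims on $E$. Off $E$, both $u$ and $u'$ have denominator above $T$, because $u_{-i}$ does.

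**Step 3: simulation at scale $\lambda$.** Fix an integer $Q>1/\epsilon$. Every square matrix is a product of elementary and diagonal matrices. After padding its layers, $F(x)$ therefore consists of the first $M$ coordinates of
$$\Psi(x)=G_r\circ\dots\circ G_1(x,0),$$
where each $G_l:\mathbb R^w\to\mathbb R^w$ is continuous and changes only one coordinate.

We apply Step 2 repeatedly with $T=Q$ and $\eta=1/\lambda$. First use $\varphi(u)=\lambda u_i$ for $i=1,\dots,N$. This gives a state $\lambda(x,0)+\mathcal O(1)$. Then, for each $l$ in turn, use the changed coordinate of $\lambda G_l(u/\lambda)$.

By induction on $l$ and uniform continuity on compact sets, the resulting states satisfy
$$h/\lambda\to\Psi\ \text{ uniformly as }\lambda\to\infty,\qquad d_Q(h)=d_Q(h^0).$$
Fix $\lambda\ge8M/\epsilon$ with $|h_j/\lambda-F_j|\le\epsilon/2$ for $j\le M$.

**Step 4: division by $\lambda$.** We process $i=1,\dots,M$ in order, and keep $d_Q(h)=d_Q(h^0)$ until the last overwrite. Each round with $i<M$ moves coordinate $M$ by at most 2, apart from perturbations that we may take arbitrarily small. So unprocessed coordinates keep $|h_j/\lambda-F_j|\le\epsilon$, and processed ones later move by at most $\epsilon$ in total.

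At a current point $u=h(x)$, either $\Lambda(u)=\Lambda(h^0(x))$ or $\operatorname{den}u>Q$. In both cases $\operatorname{dist}(u_i/\lambda,\Lambda(u))\le\rho+\epsilon$. Lemma 2 thus lets us overwrite coordinate $i$ by a string $g$ with
$$|g(u)-u_i/\lambda|<\rho+2\epsilon.$$

For $i<M$ we must do this while preserving $d_Q$. Put $T=Q^2$. Before choosing $g$, apply Step 2 to coordinate $M$ with $\varphi(u)=u_M$, and then Step 1 to coordinate $i$. There are three cases.

- If $u\notin E$, then $\operatorname{den}u_{-i}>Q$, and the overwrite does not change $u_{-i}$.
- If $\operatorname{den}u\le Q^2$, then $u_M$ alone has the full denominator, so the denominator is preserved.
- If $u\in E$ and $\operatorname{den}u>Q^2$, take two distinct elements of $\Lambda(u)$ that enclose $u_i/\lambda$ and are less than $Q^{-2}$ apart. They cannot both have denominator at most $Q$. Force $g(u)$ so close to one of larger denominator that $\operatorname{den}g(u)>Q$. This constrains only finitely many points.

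The first $M$ coordinates of the final state are within $\rho+4\epsilon$ of $F$. States are limits of programs and $\epsilon$ is arbitrary, so the lemma follows. ∎

## Appendix D. Full Proof of Lemma 4

After an integer translation, it suffices to approximate a continuous $f$ on $[0,R]^N$ with $|f_j|\le B$, where $R$ and $B$ are positive integers. Fix $k$ and put $A=2^kR+1$.

For each $i\ge2$, double $u_i$ until it equals $\xi=4^kx_i$. Then, for $t=1,\dots,4^kR$, perform
$$u_1\leftarrow u_1-A_tu_i,\qquad u_i\leftarrow\max\{u_i,t\},\qquad u_1\leftarrow u_1+A_tu_i,$$
where $A_t=A^{i-1}$ if $2^k$ divides $t$, and $A_t=0$ otherwise. Step $t$ adds $A_t$ to $u_1$ if $\xi\le t-1$, and adds nothing if $\xi\ge t$. Outside slabs of total measure $\mathcal O(2^{-k})$, the first register ends with
$$e(x)=x_1+\sum_{i\ge2}A^{i-1}\big(2^kR-\lfloor2^kx_i\rfloor\big).$$

Choose a compact subset $C$ of the cube that avoids the slabs, has $x_1$ irrational throughout, and misses only measure $\mathcal O(2^{-k})$. The intervals $[mA,mA+R]$, $m\in\mathbb Z$, are disjoint. So the formula
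$$\Theta(e(x))=\big(x_1,\,2^{-k}\lfloor2^kx_2\rfloor,\dots,2^{-k}\lfloor2^kx_N\rfloor\big)$$
defines a continuous map on $e(C)$.

The compact set $e(C)$ contains no rational number. Lemma 2 therefore approximates each $f_j\circ\Theta$ on it within $2^{-k}$ by a string in $u_1$. Clip these strings to $[-B,B]$ and evaluate them in $M$ other registers, after clearing those registers. As $k\to\infty$, the maximum error on $C$ tends to zero, and the error elsewhere is at most $2B$. ∎

## Appendix E. Full Proof of Lemma 5

For every set $I$ of indices, including the empty one,
$$\Sigma u+\sum_{i\in I}u_i-\sum_{i\notin I}u_i=2\sum_{i\in I}u_i .$$
So linear forms in $(u,\Sigma u)$ with coefficients $\pm1$ realize every $\pm2\sum_{i\in I}u_i$. A bias alone adds $\pm1$. The bias and the coordinate 1 together add any of $0,\pm2$.

In the *idle block*, the query is the negative of the key, which switches off the head. The attention module outputs $2(u,\Sigma u)$, and the skip gives $(4u,4\Sigma u,0)$. One branch layer $\sigma(0\pm1)$ adds $(0,\dots,0,1)$. Each operation modifies this block.

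**(B1).** For the second map, the attention module adds $\pm2$ to coordinates $i$ and $w+1$. For the first, it outputs $2(u,\Sigma u,u_k,u_k)$. Rows $i$ and $w+1$ of the skip give the two extra coordinates equal signs. All other rows of the skip and the branch give them opposite signs.

**(B2).** Take keys $2k_r$, queries $2q_r$ and value $2(u,\Sigma u)$. Let $\mathbf W_{\rm o}$ send the value to $\pm4(P'u,\Sigma P'u)$, and let the affine part be $2(Pu,\Sigma Pu)$. The skip doubles the result.

**(B3).** The first branch layer holds an even number of copies of each of $\sigma(1+4u_j)$ and $\sigma(1+4u_k)$, and an odd number of copies of 1. With enough copies, the second layer can form $2\sigma(\ell(4u_j,4u_k))$ for each integer affine $\ell$ occurring in $\psi$. Take a sufficiently large even number of copies of each.

The third layer outputs $1+4\psi(4u_j,4u_k)$ in coordinates $i$ and $w+1$. It outputs 1 in the last coordinate and $\sigma(-1)=0$ elsewhere. A second block $u\mapsto4(u-e_i)$ removes the extra 1. For $\psi(a,b)=\sigma(a)$, the identity $\sigma(2\sigma(1+a)-2)=2\sigma(a)$ holds for all real $a$, so signs do not matter.

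**(B4).** Two equal branch neurons can iterate $c\mapsto2c+1$ from $c=1$. In this way the branch adds $2^{m-2}-1$ to coordinates $i$ and $w+1$, while the other coordinates receive $\sigma(0\pm1)$ as before. Follow this with $u\mapsto4(u+e_i)$. ∎

## Appendix F. Finishing the Proof of Theorem 1

Let $w$ be the odd number among $N+M+4$ and $N+M+5$. Let $K\subset[-D,D]^N$ with $D$ a positive integer.

**Step 1: loading.** The vectors in $\{\pm1\}^w$ with sum 1 span $\mathbb R^w$, since their differences include every $2(e_i-e_k)$. Let $\mathbf A$ have $N+1$ independent such columns. The first attention module, with its head switched off, outputs $\mathbf A(x,1)$ and its sum. All coefficients are $\pm1$. The first block thus encodes $u=2\mathbf A(x,1)$.

Up to a common factor, (B1) performs elementary integer row operations. Use the Euclidean algorithm to triangularize $\mathbf A$. A freed register then lets us multiply any row by any integer, so back-substitution gives $\lambda(x,1,0,\dots,0)$ with $\lambda>0$. We call the first $N+1$ registers the *data*, and let $\lambda$ always denote their current scale.

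**Step 2: a small function with finitely many zeros.** Use four further registers $t,a,b,c$. Start from $t=0$. We treat $i=1,\dots,N$ in turn, keeping $0\le t\le1/64$ between turns.

First apply $t\mapsto32t^2$ a total of $k$ times by (B2), while the other registers are multiplied by 4 each time. This preserves the zeros of $t$ and gives $t\le2^{-2^k}$. Next load $a=\lambda(x_i+D)$. Then $a\in[0,2^r]$ for an integer $r\ge10$ with $r=\mathcal O(k)$.

The following round of six blocks halves this range. Clear $b$ and $c$, and set $c=2^{r-7}$ by (B4). Now $0\le a\le2^{r+8}=2^{15}c$. On this range,
$$\psi(a,c):=\sigma(a)+2\sum_{j=1}^{2^{15}}(-1)^j\sigma(a-jc)=\operatorname{dist}(a,2c\mathbb Z).$$
So (B3) writes $64\psi(a,c)\in[0,2^{r-1}]$ into $b$. Exchange the names $a$ and $b$.

After $\mathcal O(k)$ blocks, $a\in[0,2^9]$, and $a$ is a PL function of $x_i$ with no constant piece. Let $\zeta=\zeta_{2^{11}}$. Adjacent pieces of $\zeta$ differ by an integer affine function vanishing at their breakpoint. Hence, on $[0,2^{11}]$, $\zeta$ has the form required in (B3). Perform
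$$t\leftarrow16t+16\zeta(4a).$$
The second term is at most $2^{-7}$. The first is at most $4^{\mathcal O(k)}2^{-2^k}$, which is at most $2^{-7}$ for large $k$. The new $t$ vanishes only where the old one does and $x_i$ lies in a finite set.

After all $N$ turns, the zero set $Z$ of $t$ in $K$ is finite. It does not depend on the target.

**Step 3: normalization.** Square $t$ further until $\tau:=32t\lambda\le1/16$ on $K$. Multiply the data by $32t$ and clear the rest, using (B2). The state is now $\tau(x)\,(x,1,0,\dots,0)$.

Apply (B2) with $P=P'=I$, the minus sign, and the 24 products in
$$3\tau(1-\tau)+21\tau(-\tau)=3\tau(1-8\tau)\ge0 .$$
This multiplies the state by $4-96\tau+768\tau^2=1+3(1-16\tau)^2$. The induced map on $\tau$ has derivative $4(1-24\tau)^2\ge0$. It fixes $0$ and $1/16$ and moves every point between them upward. Under iteration, $\chi=16\tau$ therefore stays in $[0,1]$ and tends to 1 uniformly on compact subsets of $K\setminus Z$.

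**Step 4: running a program.** Let $f$ vanish on $Z$, and fix a positive integer $m$. Lemma 2 gives strings $g=(g_1,\dots,g_M)$ with $|2^{-m}g_j-f_j|<2^{-m}$ on $K$. A program with $N+M$ registers computes them.

We can execute this program on a scaled state $\kappa(x,1,0,\dots,0)$, $\kappa\ge0$, at the cost of a fixed power of two. Register $N+1$ supplies the constant. Additions, clearing and doubling use (B1), and so does negation through a spare register. For $u_i\leftarrow\sigma(u_i)$, (B3) puts $4\sigma(u_i)$, relative to the common scale, in a spare register. We double all other registers twice and move this value to register $i$.

A final block selects the outputs and returns $2^s\kappa g(x)$. Every sufficiently large $s$ is possible, because an idle block contributes a factor 4 and doubling all registers contributes $2\cdot4^w$.

Between Step 3 and this program, insert $l$ blocks $u\mapsto32\tau^2u$. They turn $\tau=2^{-4}\chi$ into $2^{-s_l}\chi^{3^l}$, where $s_0=4$ and $s_{l+1}=3s_l-5$. Since $s_l\to\infty$, we can fix $l$ so that $s=s_l-m$ is possible. The output is then $\chi^{3^l}2^{-m}g$, and its error in coordinate $j$ is at most
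$$2^{-m}+\big(1-\chi^{3^l}\big)|f_j| .$$
The second term is small near $Z$ because $f$ vanishes there. It is small elsewhere once Step 3 is iterated enough.

Only three fixed functions $\psi$ were used in (B3). The width is therefore at most $\max\{w+3,C_0\}$ for an absolute constant $C_0$, and $w+3\le N+M+8$. ∎
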